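# Sharp gain limits for the integral control of a dimerization process with fluctuating production and binding rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat and Khammash derived a bound on the integral gain that locally regulates the mean dimer count of a stochastic dimerization process. Their bound involves only the degradation rates $\gamma_1,\gamma_2$, and is obtained by treating the monomer variance as an input to the moment equations. We determine how much of it survives when a stationary finite-state Markov environment modulates production and binding in each cell. The analysis concerns the exact master equation under feedback from the exact mean. We first construct quadratic networks that have the original moment equations but are unstable at an arbitrarily small fraction of the bound when $\gamma_2/\gamma_1$ is large. We then compute the exact threshold for local stability in all environments, which is always below the bound. Finally, every gain smaller than $2e\gamma_1\gamma_2$ is shown to stabilize globally, in every environment and for every reference. The constant $2e$ is optimal.

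## I. Introduction

Gene expression is random for two reasons. Reactions fire at random times, and their rates vary with the state of the cell. These effects are known as intrinsic and extrinsic noise [1]. A controller acting on a cell population from the outside, as in the optogenetic experiments of [2], has to cope with both.

For affine propensities the moment equations are closed, and proportional-integral control of the mean is well understood, locally and globally [3], [4]. Briat and Khammash [5] addressed a quadratic network in which a monomer is produced at a controlled rate and dimerizes at rate $b$. Monomer and dimer degrade at rates $\gamma_1$ and $\gamma_2$. Viewing the monomer variance as an input to the first-moment equations, they found local stability for all integral gains $0<k_c<\bar k$, where

$$\bar k:=2\gamma_2\left(\sqrt{\gamma_1}+\sqrt{\gamma_1+\gamma_2}\right)^2. \tag{1}$$

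The bound is independent of $b$ and of the reference. They extended it to uncertain constant parameters, and suggested that open moment equations could support a control theory for wider classes of quadratic networks. The later account [4] also gives a local result with the variance as an input.

Other results on integral action concern different settings. Low-gain theory [6] yields local stability of finite-dimensional plants for sufficiently small gains, with a threshold depending on the plant. Antithetic control [7] places the integrator inside the cell, and its deterministic model has recently been proved globally stable for first-order linear plants [8].

The aim of this paper is to find how far the approach and the bound of [5] can be carried. We keep the four reactions and the controller, and let a stationary finite-state Markov chain modulate production and binding. Three results are obtained.

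First, when only production is modulated, the network is still quadratic and has exactly the moment equations of [5]. Yet for any nonconstant promoter and large $\gamma_2/\gamma_1$, some gain below $\bar k$ is destabilizing for a suitable promoter speed, binding rate and reference. For certain promoters, including some with arbitrarily weak fluctuations, the largest gain that is safe for all these choices is only of order $\gamma_1\gamma_2$, whereas $\bar k>2\gamma_2^2$.

Second, we compute the exact threshold $K$ for local stability in all environments. It lies between $2e\gamma_1\gamma_2$ and $\pi e\gamma_1\gamma_2$, and $K<\bar k$ always.

Third, all gains below $2e\gamma_1\gamma_2$ give global stability of the closed-loop master equation, and no larger constant does. The proof rests on a sharp inequality for the lag of an order-preserving nonlinear system.

Several ideas are borrowed. The representation of annihilating particles as a thinning of coalescing ones is classical [9], [10]. That a single delay can be the worst distributed delay is known for scalar linear equations with prescribed mean delay [11]. Comparing upper and lower limits of an oscillation is a standard method for delay equations; see e.g. [12]. The truncation in Lemma 10 was suggested by the Crandall–Tartar argument [13].

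*Outline:* Section II sets up the model, Section III states the results and Section IV applies them to the degradation rates used in [5]. The main proofs are in the Appendix.

## II. Problem statement

### A. General framework

An *environment* is a triple $(Q,\theta,\beta)$. Here $Q$ generates an irreducible Markov chain $\Xi$ on a finite set, always taken to be stationary. The functions $\theta\ge0$ and $\beta>0$ are defined on this set, and $\mathbb E[\theta(\Xi)]=1$. Each cell carries its own copy of $\Xi$, which is influenced neither by the molecules nor by the controller. The copy numbers $X_1,X_2$ of monomers and dimers evolve through the following reactions, listed with their propensities:

$$
\begin{array}{llll}
\emptyset\to S_1: & k_1\theta(\Xi), \qquad & S_1+S_1\to S_2: & \beta(\Xi)X_1(X_1-1)/2,\\
S_1\to\emptyset: & \gamma_1X_1, & S_2\to\emptyset: & \gamma_2X_2 .
\end{array}\tag{2}
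$$

The rates $\gamma_1,\gamma_2>0$ are constant. The network of [5] is the case $\theta\equiv1$, $\beta\equiv b$. We write $z_+:=\max\{0,z\}$.

### B. The controlled dimerization process

The means $x_i:=\mathbb E[X_i]$ satisfy

$$
\dot x_1=k_1-\gamma_1x_1-f,\qquad \dot x_2=\tfrac12 f-\gamma_2x_2,\qquad f:=\mathbb E[\beta(\Xi)X_1(X_1-1)]. \tag{3}
$$

If $\beta\equiv b$, then $f=b(x_1^2-x_1+v)$, where $v$ is the variance of $X_1$. In that case (3) coincides with the moment equations of [5], whatever $Q$ and $\theta$ are. Moreover, (2) is then a quadratic mass-action network, with one species for each state of a single promoter.

For a reference $\mu>0$ and a gain $k_c>0$, the controller of [5] is

$$\dot I=\mu-x_2,\qquad k_1=k_cI_+. \tag{4}$$

An initial condition consists of $I(0)\in\mathbb R$ and a law of $(\Xi,X_1,X_2)(0)$ with finite second moments and stationary $\Xi$-marginal. The state of the closed loop is formed by $I$, $x_2$ and the law of $(\Xi,X_1)$. It has a unique equilibrium (Proposition 2), and we measure the distance to it by

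$$\delta(t):=|I(t)-I^*|+|x_2(t)-\mu|+\inf\mathbb E|X_1(t)-X_1^*|.$$

The infimum is over couplings in which $(\Xi(t),X_1^*)$ has the equilibrium law. We call the loop

- *locally exponentially stable* if there are $C,\alpha>0$ such that $\delta(t)\le Ce^{-\alpha t}\delta(0)$ whenever $\delta(0)$ is small enough;
- *globally stable* if, in addition, $\delta(t)\to0$ for every initial condition;
- *unstable* if, for some $\varepsilon>0$, there are solutions with $\delta(0)$ arbitrarily small and $\sup_t\delta(t)\ge\varepsilon$.

**Problem 1.** Given $\gamma_1$ and $\gamma_2$, find the gains that stabilize (2), (4) in every environment and for every reference.

### C. Main difficulties

a) The variance responds dynamically to the control input, so the loop is infinite-dimensional.

b) No bound is imposed on the size, speed or amplitude of the environment, and no formula for the stationary law is at hand.

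c) Far from equilibrium, the response time of the network depends on the history of the input, and the controller may saturate.

## III. Main results

### A. Preliminaries

We begin with the steady state. The continuity that is assumed in [5] can be proved.

**Proposition 2.** In any environment and for any constant input $k_1=k\ge0$, the process $(\Xi,X_1)$ has a unique stationary law. The stationary value $F(k)$ of $f$ defines a strictly increasing, 1-Lipschitz bijection of $[0,\infty)$. The closed loop is well posed and has a unique equilibrium, given by $I^*=k^*/k_c$ and $F(k^*)=f^*:=2\gamma_2\mu$. △

*Proof:* See Appendix A. ∎

Local stability is decided by a scalar function.

**Proposition 3.** For each environment and reference there is a finite random variable $T\ge0$, defined in (13) and not depending on $k_c$, with the following property. Put $\kappa:=k_c/2$ and

$$H(s):=\mathbb E\big[e^{-(s+\gamma_1)T}\big],\qquad \chi(s):=s(s+\gamma_2)+\kappa H(s). \tag{5}$$

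The loop is locally exponentially stable if $\chi$ has no zero with $\operatorname{Re}s\ge0$. It is unstable if $\chi$ has a zero with $\operatorname{Re}s>0$. △

*Proof:* See Appendix B. ∎

### B. Instability result

Here the binding rate is constant, so the moment equations are those of [5]. To a promoter $(Q,\theta)$ we associate

$$
G(\omega):=i\omega\int_0^\infty e^{-i\omega t}\operatorname{Cov}\big(\theta(\Xi(0)),\theta(\Xi(t))\big)\,dt,\qquad \Sigma:=\sup_{\omega>0}\operatorname{Re}G(\omega). \tag{6}
$$

**Theorem 4 (Instability with unchanged moment equations).** Fix $(Q,\theta)$ and a number $c\ge0$ with $c>2-\Sigma$. There is a constant $C=C(Q,\theta,c)$ with the following property. Whenever $\gamma_1,\gamma_2>0$ and

$$k_c\ge c\,\gamma_2^2+C\gamma_1\gamma_2,$$

there exist $\rho,b,\mu>0$ such that the loop is unstable in the environment $(\rho Q,\theta,b)$. △

*Proof:* See Appendix C. ∎

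**Corollary 5.**

a) If $\theta$ is not constant, one can take $c<2$. Theorem 4 then applies to some gains below $\bar k$ once $\gamma_2/\gamma_1$ is large enough.

b) For an on/off promoter that is active less than one third of the time, one can take $c=0$.

c) For every $\varepsilon\in(0,1]$ there is a promoter with $|\theta-1|\le\varepsilon$ for which one can take $c=0$. △

*Proof:* Letting $\omega\to\infty$ in (6) gives $\Sigma\ge\operatorname{Var}\theta(\Xi)$. Since $\bar k>2\gamma_2^2$, this proves a). An on/off promoter with active fraction $p$ has variance $(1-p)/p$, which proves b).

For c), let $\Xi$ jump from $j$ to $j+1$ modulo $n\ge3$ at rate one, and let $\theta(j)=1+\varepsilon\cos(2\pi j/n)$. The covariance is $\frac12\varepsilon^2e^{-at}\cos\omega_0t$, with $a=1-\cos(2\pi/n)$ and $\omega_0=\sin(2\pi/n)$. Hence

$$\operatorname{Re}G(\omega)=\frac{\varepsilon^2\omega}{4}\sum_\pm\frac{\omega\pm\omega_0}{a^2+(\omega\pm\omega_0)^2}.$$

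At $\omega=\omega_0+a$ this is at least $\frac18\varepsilon^2\cot(\pi/n)$, which exceeds 2 for large $n$. ∎

In cases b) and c), the ratio of the destabilizing gain $C\gamma_1\gamma_2$ to $\bar k$ tends to zero with $\gamma_1/\gamma_2$. No fixed fraction of $\bar k$ is therefore valid for all quadratic networks having the moment equations of [5].

### C. Robust stabilization results

We now allow all environments. Define

$$K:=2\min_{\omega>0}\ \omega\sqrt{\omega^2+\gamma_2^2}\ \exp\Big(\frac{\gamma_1}{\omega}\arctan\frac{\gamma_2}{\omega}\Big). \tag{7}$$

**Theorem 6 (Exact local threshold).** Let $\gamma_1,\gamma_2,\mu>0$. If $0<k_c<K$, the loop is locally exponentially stable in every environment. If $k_c>K$, it is unstable in some environment. Moreover,

$$2e\gamma_1\gamma_2<K<\min\{\pi e\gamma_1\gamma_2,\ \bar k\},\qquad \lim_{\gamma_2/\gamma_1\to0}\frac{K}{\gamma_1\gamma_2}=2e. \tag{8}$$

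△

*Proof:* See Appendix D. ∎

Our main result is that the passage from local to global stability costs less than a factor $\pi/2$ in gain, and costs nothing in the limit $\gamma_2/\gamma_1\to0$.

**Theorem 7 (Global stabilization with the optimal constant).** Let $\gamma_1,\gamma_2>0$ and

$$0<k_c<2e\,\gamma_1\gamma_2.$$

Then the loop (2), (4) is globally stable in every environment and for every $\mu>0$. The statement becomes false if $2e$ is replaced by any larger constant. △

*Proof:* Optimality follows from Theorem 6. Global stability is proved in Appendix E. ∎

The constant has a simple origin. An environment can release monomers in a burst and prevent them from binding for a time $\tau$. The network then acts as a delay $\tau$ with static gain $e^{-\gamma_1\tau}$, and the largest value of $\tau e^{-\gamma_1\tau}$ is $1/(e\gamma_1)$.

### D. Additional remarks

**Remark 8.** Theorem 4 does not assert that the constant-rate network of [5] is unstable below $\bar k$. It shows that stability of a master equation cannot be inferred from the moment equations and the open-loop properties used there. Our networks have a continuous increasing steady-state map, and they forget their initial condition exponentially fast, by (9) and (10). Their generator also satisfies the drift inequality $\mathcal LV\le c_1-c_2V$ of [5], with the same function $V=X_1+2X_2$. △

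**Remark 9.** We do not decide whether global stability holds in every environment for $2e\gamma_1\gamma_2\le k_c\le K$. Nor do we claim that the condition $c>2-\Sigma$ in Theorem 4 is necessary. △

## IV. Example

Take $\gamma_1=2$, $\gamma_2=1$ and $\mu=5$, as in [5], so that $\bar k\approx19.80$. Theorem 7 gives global stability in all environments for $k_c<4e\approx10.87$. Evaluating (7) at $\omega=1.35$ gives $K<11.67$. The global guarantee is thus within 7% of the best possible local one.

Three environment states are enough to violate (1). Use the construction of Appendix D, Step 3, with $n=2$ and $\tau=1/2$. As $M\to\infty$, the function $H(s)$ tends to $16/(s+6)^2$. For $k_c=16$, the limiting characteristic equation is

$$s^4+13s^3+48s^2+36s+128=0.$$

Since $13\cdot48\cdot36-36^2-13^2\cdot128=-464<0$, Routh's test gives two roots in the open right half-plane. The loop is therefore unstable for all large $M$.

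## V. Conclusion

Open moment equations do not determine the admissible integral gain of a quadratic network. Promoter noise that leaves them unchanged can lower the uniform gain by an unbounded factor. A design based only on the degradation rates nevertheless remains possible. Under stationary finite-state fluctuations of production and binding, the exact local limit is $K$, and $2e\gamma_1\gamma_2$ is the best global bound proportional to $\gamma_1\gamma_2$.

## Appendix

### A. Proof of Proposition 2

The monomer processes below are dominated by a birth–death process with birth rate $2k_1\max\theta$ and death rate $\gamma_1$ per particle. This supplies the moment bounds needed for Dynkin's formula. For constant input it also gives the existence of stationary laws, with all moments finite.

**Step 1: Forgetting the initial condition.** Let $X_1,\tilde X_1$ share $\Xi$ and have inputs $k_1,\tilde k_1$. Fire each reaction in both copies at the smaller of its two propensities, and in one copy at their difference. Put $D=X_1-\tilde X_1$.

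An unmatched dimerization occurs only in the larger copy and does not increase $|D|$. Unmatched degradations lower $|D|$ by one at rate $\gamma_1|D|$. Hence

$$\mathbb E|D(t)|\le e^{-\gamma_1t}\mathbb E|D(0)|+\int_0^te^{-\gamma_1(t-r)}|k_1-\tilde k_1|\,dr. \tag{9}$$

This proves uniqueness of the stationary law. For equal inputs $|D|$ never increases, and conditioning on the initial state gives $\mathbb E[D(t)^2]\le e^{-\gamma_1t}\mathbb E[D(0)^2]$.

By (3),

$$\frac{d}{dt}(x_1+2x_2)=k_1+(\gamma_2-\gamma_1)x_1-\gamma_2(x_1+2x_2). \tag{10}$$

By (9) and (10), the map $k_1\mapsto x_2$ is causal and Lipschitz for the supremum norm. Picard iteration in (4) therefore gives a unique solution for all $t\ge0$.

**Step 2: An order-preserving representation.** Consider particles that are born at rate $2k_1\theta(\Xi)$, die at rate $\gamma_1$ each, and merge at rate $\beta(\Xi)$ per pair. Their number $Y$ decreases by one at rate $\gamma_1Y+\beta(\Xi)\binom Y2$.

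As in [9], give each newborn particle an independent fair bit, and add bits modulo two at a merger. The number of ones evolves exactly as $X_1$. Given the history of $\Xi$ and of the unmarked particles, the current bits are independent and fair. For solutions obtained in this way, which include the stationary ones,

$$x_1=\tfrac12\mathbb E[Y],\qquad f=\tfrac12\mathbb E\Big[\beta(\Xi)\tbinom Y2\Big].$$

Let $u:\mathbb R\to\mathbb R$ be continuous and constant near $-\infty$. Run $Y$ with input $k_1=u_+$, in its stationary regime in the remote past, and denote the resulting continuous function $f$ by $\mathcal Fu$. The operator $\mathcal F$ commutes with time shifts. It maps a constant $z$ to $F(z)$, where we set $F(z)=0$ for $z<0$.

Couple two copies $Y,\tilde Y$ with inputs $u_+,\tilde u_+$ as in Step 1. Jumps have size one and the death rate increases with $Y$. Hence $W=\frac12\mathbb E(Y-\tilde Y)_+$ satisfies

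$$\dot W\le(u-\tilde u)_+-\gamma_1W-(\mathcal Fu-\mathcal F\tilde u)_+. \tag{11}$$

Multiply by $e^{\gamma_1t}$, integrate, and send the starting time of the coupling to $-\infty$. This gives, for all $t$,

$$\int_{-\infty}^te^{\gamma_1r}(\mathcal Fu-\mathcal F\tilde u)_+\,dr\le\int_{-\infty}^te^{\gamma_1r}(u-\tilde u)_+\,dr. \tag{12}$$

In particular, $\mathcal F$ preserves order, and $F$ is nondecreasing and 1-Lipschitz.

**Step 3: Linear response.** Fix a constant input $k>0$ and put

$$q_t(\xi,y):=\mathbb E_{\xi,y}\exp\Big(-\int_0^t\beta(\Xi)Y\,dr\Big).$$

Two coupled copies that differ by one particle meet at rate $\gamma_1+\beta(\Xi)Y$, where $Y$ is the smaller copy. Adding one particle at time zero thus raises $\mathbb E_{\xi,y}[Y(t)]$ by $e^{-\gamma_1t}q_t(\xi,y)$. The same coupling shows that $q_t$ is Lipschitz in $y$ with constant $\max\beta/\gamma_1$.

With $(\Xi,Y)$ stationary, define $T$ by

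$$\mathbb P(T>t):=\mathbb E\Big[\theta(\Xi(0))\exp\Big(-\int_0^t\beta(\Xi)Y\,dr\Big)\Big]. \tag{13}$$

It is finite because $(\Xi,Y)$ is irreducible and recurrent. Put $h(t):=e^{-\gamma_1t}\mathbb P(T>t)$. Denoting Laplace transforms by hats, we have $H(s)=1-(s+\gamma_1)\hat h(s)$.

Now start from the stationary law, with monomer mean $x_1^*$, and apply the input $k+w(t)\ge0$. Duhamel's formula gives

$$x_1(t)-x_1^*=\int_0^tw(r)e^{-\gamma_1(t-r)}\,\mathbb E\big[\theta(\Xi(r))\,q_{t-r}(\Xi(r),Y(r))\big]\,dr.$$

By (11), $Y(r)$ is within $L^1$-distance $2\sup_{[0,r]}|w|/\gamma_1$ of a stationary copy. We replace it by that copy, and use (9) to allow any initial law. This yields

$$x_1-x_1^*=h*w+\nu, \tag{14}$$

$$|\nu(t)|\le e^{-\gamma_1t}\inf\mathbb E|X_1(0)-X_1^*|+C\sup_{[0,t]}|w|\int_0^te^{-\gamma_1(t-r)}|w(r)|\,dr, \tag{15}$$

where $C$ depends only on $\gamma_1$ and the environment.

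**Step 4: The steady-state map.** Take $w$ constant in (14), let $t\to\infty$, and use $F(k)=k-\gamma_1x_1^*$. We obtain $F'(k)=H(0)>0$ for $k>0$. Clearly $F(0)=0$.

If $F$ were bounded, $x_1^*$ would tend to infinity with $k$. As in [5], this contradicts the bound $F\ge(\min\beta)\,x_1^*(x_1^*-1)$ given by Jensen's inequality. So $F$ is a bijection, and (3), (4) determine the equilibrium. ∎

### B. Proof of Proposition 3

Put $u:=k_cI$. By (3) and (4),

$$\ddot u+\gamma_2\dot u=\kappa(f^*-f). \tag{16}$$

Let $w=u-k^*$, and define $T$ by (13) at $k=k^*$. As long as $u>0$, we have $f-f^*=w-(\frac d{dt}+\gamma_1)(x_1-x_1^*)$. Together with (14), this makes (16) a causal linear equation forced by $\nu$, whose Laplace transform is

$$\chi(s)\hat w(s)=(s+\gamma_2)w(0)+\dot w(0)-\kappa\nu(0)+\kappa(s+\gamma_1)\hat\nu(s). \tag{17}$$

Since $|H|\le1$ for $\operatorname{Re}s>-\gamma_1$, the function $\chi$ has finitely many zeros in $\operatorname{Re}s\ge-\gamma_1/2$.

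*a) Stability.* Choose $\alpha>0$ with $4\alpha<\min\{\gamma_1,\gamma_2\}$ such that $\chi$ has no zero in $\operatorname{Re}s\ge-2\alpha$. In this half-plane, $1/\chi$ and $s/\chi-1/(s+\gamma_2)$ are $O(|s|^{-2})$. By Laplace inversion, $1/\chi$ and $s/\chi$ are transforms of functions that are $O(e^{-2\alpha t})$.

Let $m(t)=\sup_{0\le r\le t}e^{\alpha r}|w(r)|$. While $m(t)<k^*$, relations (15) and (17) give

$$m(t)\le C\delta(0)+Cm(t)^2.$$

If $\delta(0)$ is small, continuity forces $m(t)\le2C\delta(0)$ for all $t$. The other terms of $\delta(t)$ are then controlled by (9) and (10).

*b) Instability.* Let $\chi(s_0)=0$ with $\operatorname{Re}s_0>0$. Choose $\alpha\in(0,\operatorname{Re}s_0)$ such that $\chi$ has no zero on $\operatorname{Re}s=\alpha$, and let $\|\cdot\|$ be the norm of $L^2(e^{-2\alpha t}dt)$ on $[0,\infty)$.

Perturb only the integrator, so that $w(0)\ne0$ and $\dot w(0)=\nu(0)=0$. Suppose that $|w|\le\varepsilon<k^*$ for all time. Then (15) gives $\|\nu\|\le C\varepsilon\|w\|$. Plancherel's theorem and (17) give $\|w\|\le C|w(0)|+C\|\nu\|$. For small $\varepsilon$ it follows that $\|\nu\|\le C'\varepsilon|w(0)|$. Evaluating (17) at $s_0$ and applying the Cauchy–Schwarz inequality,

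$$|s_0+\gamma_2|\,|w(0)|=\kappa|s_0+\gamma_1|\,|\hat\nu(s_0)|\le C''\varepsilon|w(0)|.$$

This is impossible for a small $\varepsilon$ that does not depend on $w(0)$. ∎

### C. Proof of Theorem 4

The statement is invariant under a change of time unit. We let $\rho\to\infty$ with $\gamma_1$ fixed, and take

$$b=1/\rho,\qquad k^*=A\rho/2,\qquad A:=\gamma_1+\tfrac12,\qquad\mu=F(k^*)/(2\gamma_2).$$

Let $(\Xi,Y)$ be stationary, with generator $\mathcal L$, and put $Z=Y/\rho$. The function $H$ does not depend on $\gamma_2$ or $k_c$.

**Step 1: Concentration.** By domination, all moments of $Z$ stay bounded as $\rho\to\infty$. We have

$$\mathcal LZ=A\theta-\gamma_1Z-\tfrac12Z^2+\frac{Z}{2\rho}.$$

For a quadratic polynomial $p$, also $\mathcal Lp(Z)=p'(Z)\mathcal LZ+O(1/\rho)$ in $L^1$.

Solve $Q\psi=1-\theta$. The identity $\mathbb E[\mathcal L(\psi Z)]=0$ gives $\mathbb E[(\theta-1)Z]=O(1/\rho)$. The identity $\mathbb E[\mathcal L(Z-1)^2]=0$ then gives

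$$\mathbb E\big[(Z-1)^2(2\gamma_1+1+Z)\big]=2A\,\mathbb E[(\theta-1)Z]+O(1/\rho)=O(1/\rho).$$

Thus $Z\to1$ in every $L^m$ with $m<\infty$, and $\zeta:=\mathbb E[\theta Z]\to1$.

**Step 2: Gains above $\bar k$.** Choose the time unit so that $\gamma_1(\gamma_1+\gamma_2)=1$. By Step 1 and (13), $\mathbb P(T>t)\to e^{-t}$. Hence $H(s)\to1/(s+\gamma_1+1)$ locally uniformly in the right half-plane. The cubic $s(s+\gamma_2)(s+\gamma_1+1)+\kappa$ has a root with positive real part when

$$\kappa>\gamma_2(\gamma_1+1)(\gamma_1+\gamma_2+1)=\bar k/2.$$

By Hurwitz's theorem and Proposition 3, any $k_c>\bar k$ is destabilizing for large $\rho$.

**Step 3: Response at the promoter frequency.** For a function $g$ of $(\Xi,Z)$ with polynomial growth, and for $\operatorname{Re}s\ge0$, put

$$\langle g\rangle:=\int_0^\infty e^{-st}\,\mathbb E\Big[\theta(\Xi(0))\,e^{-\int_0^t(\gamma_1+Z)dr}\,g(\Xi(t),Z(t))\Big]dt.$$

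Then $H(s)=\langle Z\rangle$ and $|\langle g\rangle|\le(\max\theta/\gamma_1)\,\mathbb E|g|$. Dynkin's formula gives

$$s\langle g\rangle=\mathbb E[\theta g]+\langle\mathcal Lg-(\gamma_1+Z)g\rangle. \tag{18}$$

Let $s$ vary with $\rho$ so that $s/\rho\to i\omega$, where $\omega>0$. For a function $\varphi$ of $\Xi$ alone, put $\psi=(s-\rho Q)^{-1}\varphi$. Since $i\omega$ is not an eigenvalue of $Q$, we have $\psi=O(\max|\varphi|/\rho)$. Taking $g=\psi$ in (18),

$$\langle\varphi\rangle=\mathbb E[\theta\psi]-(\gamma_1+1)\langle\psi\rangle-\langle(Z-1)\psi\rangle.$$

This shows first that $\langle\varphi\rangle=O(\max|\varphi|/\rho)$. Applying that bound to $\psi$ and using Step 1, we see that the last two terms are $o(1/\rho)$. Therefore

$$s\langle\theta\rangle\to\mathbb E\big[\theta\,i\omega(i\omega-Q)^{-1}\theta\big]=1+G(\omega).$$

Next let $g=p(Z)$ with $p$ quadratic. By Step 1, $\mathcal Lg-(\gamma_1+Z)g$ differs by $o(1)$ in $L^1$ from a fixed function of $\Xi$. So (18) yields $s\langle p(Z)\rangle\to p(1)$.

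Finally, (18) with $g=Z$ reads

$$sH(s)=\zeta+\Big\langle A\theta-2\gamma_1Z-\tfrac32Z^2+\frac Z{2\rho}\Big\rangle.$$

Multiplying by $s$ and using the two limits just found, we obtain

$$H(s)=\frac\zeta s-\frac{\lambda+o(1)}{s^2},\qquad\lambda:=1+\gamma_1-A\,G(\omega). \tag{19}$$

**Step 4: An unstable zero.** Fix $\omega$ with $\operatorname{Re}G(\omega)>2-c$. By the choice of time unit, fix $\gamma_1$ so small that $\operatorname{Re}\lambda<c/2$.

If the theorem failed, there would be a sequence of pairs $(\gamma_2,k_c)$ satisfying its inequality with $C\to\infty$, none of which is destabilizing for any $\rho,b,\mu$. Step 2 gives $k_c\le\bar k\le8\gamma_2(\gamma_1+\gamma_2)$. Hence $\kappa/\gamma_2\to\infty$ and $\gamma_2\to\infty$. Along a subsequence, $\kappa/\gamma_2^2$ has a finite limit $q\ge c/2$.

Take $\rho=\omega^{-1}\sqrt{\kappa/\gamma_2}$, $\Omega=\sqrt{\kappa\zeta/\gamma_2}$ and $s=i\Omega+z$. For bounded $z$ we have $s/\rho\to i\omega$, so (19) gives

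$$\frac{\chi(s)}{\gamma_2}=\frac{s^2+\Omega^2}{s}+\frac{s^2}{\gamma_2}-\frac{\Omega^2(\lambda+o(1))}{\zeta s^2}\ \longrightarrow\ 2z-q+\lambda.$$

The convergence is locally uniform in $\operatorname{Re}z>0$, since (19) holds along every such sequence. The limit vanishes at $(q-\lambda)/2$, which has positive real part. By Hurwitz's theorem and Proposition 3, the loop is eventually unstable. This is a contradiction. ∎

### D. Proof of Theorem 6

For $\omega>0$, write $\phi=\arctan(\gamma_2/\omega)\in(0,\pi/2)$ and $\tau=\phi/\omega$.

**Step 1: Stability below $K$.** We have $\chi(0)>0$. If $\chi(i\omega)=0$ with $\omega>0$, then

$$\kappa e^{i\phi}H(i\omega)=\omega\sqrt{\omega^2+\gamma_2^2}.$$

Multiply by $1+i\gamma_1/\omega$ and take real parts. This gives $\omega\sqrt{\omega^2+\gamma_2^2}=\kappa\,\mathbb E[\Lambda(T)]$, where

$$\Lambda(t):=e^{-\gamma_1t}\Big(\cos\omega(t-\tau)+\frac{\gamma_1}{\omega}\sin\omega(t-\tau)\Big).$$

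The derivative of $\Lambda$ is $-\omega^{-1}(\gamma_1^2+\omega^2)e^{-\gamma_1t}\sin\omega(t-\tau)$. So $\Lambda$ increases on $[0,\tau]$. Its local maxima are at $t=\tau+2\pi j/\omega$, $j\ge0$, where it equals $e^{-\gamma_1t}$. Hence $\Lambda\le e^{-\gamma_1\tau}$ on $[0,\infty)$, which forces $k_c\ge K$.

Zeros of $\chi$ in $\operatorname{Re}s\ge0$ satisfy $|s|\le\kappa/\gamma_2$. For small $\kappa$, the only zero near the origin is $-\kappa H(0)/\gamma_2+O(\kappa^2)$, which lies in the left half-plane. No zero crosses the imaginary axis while $k_c<K$. Stability follows from Proposition 3.

**Step 2: An unstable delay above $K$.** Let $\omega$ attain the minimum in (7). For $s=\alpha+i\omega$ with $\alpha\ge0$, put

$$\tau_\alpha=\frac{\pi-\arg s-\arg(s+\gamma_2)}{\omega}>0,\qquad\kappa_\alpha=|s(s+\gamma_2)|\,e^{(\alpha+\gamma_1)\tau_\alpha}.$$

Then $s(s+\gamma_2)+\kappa_\alpha e^{-(s+\gamma_1)\tau_\alpha}=0$. The function $\alpha\mapsto\kappa_\alpha$ is continuous, equals $K/2$ at zero and tends to infinity. For each $k_c>K$ there is therefore a delay $\tau>0$ such that $s(s+\gamma_2)+\kappa e^{-(s+\gamma_1)\tau}$ has a zero with positive real part.

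**Step 3: An environment that realizes the delay.** Let $\Xi$ run through the cycle $0\to1\to\dots\to n\to0$. For a large parameter $M$, choose:

| State | Mean sojourn time | $\theta$ | $\beta$ |
|---|---|---|---|
| $0$ | $M$ | $0$ | $M$ |
| $1$ | $\tau/n$ | $n(M+\tau)/\tau$ | $M^{-2}$ |
| $2,\dots,n$ | $\tau/n$ | $0$ | $M^{-2}$ |

The weight in (13) now amounts to conditioning on $\Xi(0)=1$. Under this conditioning, the hitting time $\Gamma$ of state 0 is a sum of $n$ independent exponential variables of mean $\tau/n$. Let $M\to\infty$, with the constant input $k$ staying in a compact subset of $(0,\infty)$. We claim that $T\to\Gamma$ in law.

Before time $\Gamma$, binding is negligible. Indeed, domination gives $\mathbb E[Y(r)\mid\Xi]=O(M)$. Hence, for fixed $t$,

$$\mathbb E\Big[\mathbf 1_{\{\Gamma>t\}}\int_0^t\beta Y\,dr\ \Big|\ \Xi(0)=1\Big]=O(1/M).$$

At time $\Gamma$, a particle is present with probability tending to one. To see this, fix $m$ and follow the first $m$ particles born after time zero through their mergers. With probability tending to one, they are all born during the first sojourn in state 1, and no two of them merge before $\Gamma$. Until such a merger they die independently at rate $\gamma_1$. Thus

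$$\limsup_{M\to\infty}\mathbb P(Y(\Gamma)=0)\le\mathbb E\big[(1-e^{-\gamma_1\Gamma})^m\big],$$

and the right side tends to zero as $m\to\infty$.

After time $\Gamma$, binding is immediate. The process $Y$ can reach zero only from one, at rate $\gamma_1$. So, with probability tending to one, $\Xi=0$ and $Y\ge1$ throughout $[\Gamma,\Gamma+M^{-1/2}]$. The integral of $\beta Y$ over this interval is then at least $M^{1/2}$.

These three facts and (13) prove the claim. Consequently

$$H(s)\to\big(1+(s+\gamma_1)\tau/n\big)^{-n} \tag{20}$$

locally uniformly in $\operatorname{Re}s>-\gamma_1$.

Since $F'(k)=H(0)\le1$, dominated convergence gives $F(k)\to k(1+\gamma_1\tau/n)^{-n}$. For the prescribed $\mu$, the equilibrium input $k^*$ thus has a positive finite limit, and (20) holds at the equilibrium. As $n\to\infty$, the right side of (20) tends to $e^{-(s+\gamma_1)\tau}$. Choose $n$ large and then $M$ large. Step 2, Hurwitz's theorem and Proposition 3 give instability.

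**Step 4: Bounds on $K$.** Formula (7) can be rewritten as

$$K=2\gamma_1\gamma_2\min_{\tau>0}\ \frac{e^{\gamma_1\tau}}{\gamma_1\tau}\cdot\frac{\phi}{\sin\phi},\qquad\phi\tan\phi=\gamma_2\tau.$$

Hence $K>2e\gamma_1\gamma_2$. Taking $\tau=1/\gamma_1$ gives $K\le2e\gamma_1\gamma_2\,\phi/\sin\phi$, with $\phi\tan\phi=r:=\gamma_2/\gamma_1$. This yields $K<\pi e\gamma_1\gamma_2$ and the limit in (8).

Finally, $\bar k/(2\gamma_1\gamma_2)>4+r$. If $r\ge1/2$, this exceeds $\pi e/2$. If $r<1/2$, then $\phi<1$ and $e\phi/\sin\phi<e/\sin1<4$. In both cases $K<\bar k$. ∎

### E. Proof of Theorem 7

Local exponential stability follows from Theorem 6. It remains to prove convergence from every initial condition.

#### a) Lag under monotone inputs

**Lemma 10.** Let $u:\mathbb R\to\mathbb R$ be nondecreasing and Lipschitz, with $\dot u$ of compact support. Then

$$J:=\int_{\mathbb R}\dot u\,\big(F(u)-\mathcal Fu\big)\,dt\le\frac1{e\gamma_1}\int_{\mathbb R}\dot u^2\,dt. \tag{21}$$

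△

*Proof:* Rescale time so that $\gamma_1=1$, and let $[a,\bar a]$ be the range of $u$. Since $\mathcal F$ preserves order and commutes with shifts, $f=\mathcal Fu$ is nondecreasing and $f\ge F(a)$. For $z\in[a,\bar a]$ put

$$g(z):=\sup_{s\in\mathbb R}e^{-s}(u(s)-z)_+,\qquad R(t):=e^tg(u(t))=\sup_{s\ge t}e^{t-s}\big(u(s)-u(t)\big).$$

The function $g$ is Lipschitz and nonincreasing, and $g(\bar a)=0$. We prove

$$J\le\int\dot u\,R\,dt\le\frac1e\int\dot u^2\,dt. \tag{22}$$

*First inequality.* The set $\{t:f(t)<F(z)\}$ has the form $(-\infty,\sigma(z))$, with $\sigma(z)\in[-\infty,\infty]$. For $y\in[a,\bar a]$,

$$(F(y)-f(t))_+=\int_a^y\mathbf 1_{\{t<\sigma(z)\}}F'(z)\,dz.$$

Apply (12) to the constant input $y$ and to $u$, and let its upper limit tend to infinity. This gives

$$N(y):=\int_a^ye^{\sigma(z)}F'(z)\,dz\le\int e^t(y-u(t))_+\,dt=\int e^t\dot u(t)\mathbf 1_{\{u(t)<y\}}\,dt.$$

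In particular, $\sigma(z)<\infty$ for $F'(z)dz$-almost every $z$. Taking $y=u(t)$ in the formula for $(F(y)-f(t))_+$ and using Fubini's theorem,

$$J\le\int_a^{\bar a}\big(u(\sigma(z))-z\big)_+F'(z)\,dz\le\int_a^{\bar a}gN'\,dz=\int_a^{\bar a}(-g')N\,dz.$$

Insert the bound on $N$ and integrate in $z$ first. The result is $J\le\int e^t\dot u\,g(u)\,dt=\int\dot uR\,dt$.

*Second inequality.* For all $c,\ell>0$ we have $\log(e\ell/c)\le\int_0^\ell dq/\max\{q,c\}$. Take $\ell=u(s)-u(t)$, subtract $s-t$, and take the supremum over $s\ge t$. This gives

$$\log_+\frac{eR(t)}{c}\le\int_t^\infty\Big(\frac{\dot u(r)}{\max\{u(r)-u(t),c\}}-1\Big)_+dr.$$

Multiply by $\dot u(t)$ and integrate in $t$. For fixed $r$, substitute $q=u(r)-u(t)$ and use the identity

$$\int_0^\infty\Big(\frac p{\max\{q,c\}}-1\Big)_+dq=p\log_+\frac pc\qquad(p\ge0).$$

We obtain

$$\int\dot u\,\log_+\frac{eR}{c}\,dt\le\int\dot u\,\log_+\frac{\dot u}{c}\,dt.$$

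Finally, integrate over $c\in(0,\infty)$, using $\int_0^\infty\log_+(p/c)\,dc=p$. This gives $e\int\dot uR\,dt\le\int\dot u^2\,dt$. ∎

The proof uses only (12), shift invariance and continuity of the output. The operator $u\mapsto-\mathcal F(-u)$ has the same properties. The lemma and the estimates below therefore have mirror versions in which increasing and decreasing are exchanged.

#### b) Energy along a rise

Take any closed-loop solution, and extend $u=k_cI$ by $u(0)$ to negative times. Put $d:=\mathcal Fu-f$ for $t\ge0$. The two fluxes come from copies $X_1,\tilde X_1$ with the same input, so

$$|d|\le(\max\beta)\,\mathbb E\big[|D|(X_1+\tilde X_1)\big].$$

Since $k_1(t)\le k_c(|I(0)|+\mu t)$, second moments grow at most polynomially. By Step 1 of Appendix A and the Cauchy–Schwarz inequality, $d$ decays exponentially. Equation (16) becomes

$$\ddot u+\gamma_2\dot u=\kappa(f^*-\mathcal Fu+d). \tag{23}$$

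Define

$$\Phi(z):=\int_{k^*}^z(F(y)-f^*)\,dy,\qquad\mathcal E:=\frac{\dot u^2}{2\kappa}+\Phi(u),\qquad\eta:=\frac{\gamma_2}{\kappa}-\frac1{e\gamma_1}.$$

The hypothesis on $k_c$ says exactly that $\eta>0$. By Proposition 2, $\Phi$ is nonnegative, vanishes only at $k^*$, and tends to infinity at $\pm\infty$. The energy $\mathcal E$ is locally Lipschitz, and

$$\dot{\mathcal E}=\dot u\,\big(F(u)-\mathcal Fu+d\big)-\frac{\gamma_2}{\kappa}\dot u^2.$$

Suppose that $0\le r\le t$, $u(r)=\min_{[r,t]}u$ and $\dot u(t)\ge0$. Let $\underline u(s)=\min_{[s,t]}u$ for $s\in[r,t]$, and extend it continuously by constants. We claim that

$$
\mathcal E(t)-\mathcal E(r)\le-\frac\eta2\int_r^t\dot{\underline u}^2ds+\frac1{2\eta}\int_r^td^2ds+\sup_{[r,t]}|\dot u|\int_{-\infty}^re^{\gamma_1(s-r)}\big(u(r)-u(s)\big)_+ds. \tag{24}
$$

The closed set $\mathcal C=\{s\in[r,t]:u(s)=\underline u(s)\}$ contains $r$ and $t$. On each complementary interval $(p,q)$, the function $\underline u$ is constant, so $u(p)=u(q)$.

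We also have $\dot u(q)=0$. Indeed, $u>u(q)$ on $(p,q)$ gives $\dot u(q)\le0$. The reverse inequality follows from $u\ge u(q)$ on $[q,t]$ if $q<t$, and from the hypothesis if $q=t$. Hence $\mathcal E(q)\le\mathcal E(p)$.

Since $\dot{\underline u}=\dot u\,\mathbf 1_{\mathcal C}$ almost everywhere, discarding the complementary intervals gives

$$\mathcal E(t)-\mathcal E(r)\le\int_r^t\Big[\dot{\underline u}\big(F(\underline u)-\mathcal F\underline u\big)-\frac{\gamma_2}{\kappa}\dot{\underline u}^2+\dot{\underline u}\,d+\dot{\underline u}\big(\mathcal F\underline u-\mathcal Fu\big)\Big]ds.$$

By Lemma 10, the first two terms contribute at most $-\eta\int\dot{\underline u}^2$. The third is at most $\frac\eta2\dot{\underline u}^2+\frac1{2\eta}d^2$. For the fourth, apply (12), noting that $\underline u\le u$ on $[r,t]$ and $\underline u=u(r)$ before time $r$. This proves (24).

#### c) Boundedness

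Fix $t_0>0$. By symmetry, assume $\dot u(t_0)\ge0$. Let $t_1$ minimize $u$ on $[0,t_0]$, let $t_2$ maximize $u$ on $[0,t_1]$, and continue alternately, stopping if zero is reached.

Every $t_j>0$ with $j\ge1$ is a critical point of $u$. This is clear for an interior extremum. If $t_j=t_{j-1}$, it follows from the sign of $\dot u(t_{j-1})$. So (24) or its mirror version applies on each $[t_{j+1},t_j]$. Its last term vanishes, because $u(t_{j+1})$ is extremal over the whole past. Thus

$$\mathcal E(t_j)\le\mathcal E(t_{j+1})+\frac1{2\eta}\int_{t_{j+1}}^{t_j}d^2\,ds.$$

If the sequence never stops, it converges to some $t_\infty$. Then $u(t_\infty)$ is both the minimum and the maximum of $u$ on $[0,t_\infty]$, so $\mathcal E(t_j)\to\Phi(u(0))\le\mathcal E(0)$. In either case,

$$\mathcal E(t_0)\le\mathcal E(0)+\frac1{2\eta}\int_0^\infty d^2\,ds.$$

Hence $u$ and $\dot u$ are bounded.

#### d) Convergence

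We first record the following fact: *if $t_n\to\infty$ and $u(t_n+\cdot)$ tends to a constant $z$ locally uniformly on $(-\infty,0]$, then $z=k^*$.*

Indeed, (12) and the boundedness of $u$ give $\int_{t_n-L}^{t_n}|\mathcal Fu-F(z)|\,ds\to0$ for every $L>0$. Integrating (23) over this interval yields $\kappa L|f^*-F(z)|\le2\sup|\dot u|$. Since $L$ is arbitrary, $F(z)=f^*$.

Let $a=\liminf_{t\to\infty}u$ and $\bar a=\limsup_{t\to\infty}u$, and suppose that $a<\bar a$. Choose local minima $r_n\to\infty$ and later local maxima $t_n$ such that $u(r_n)\to a$ and $u(t_n)\to\bar a$. Replace $r_n$ by a minimizer of $u$ on $[r_n,t_n]$. For large $n$ it is still a critical point, and its value still tends to $a$.

Apply (24) on $[r_n,t_n]$, and denote the envelope by $\underline u_n$. The term containing $d$ tends to zero. So does the last term, by dominated convergence and the definition of $a$. Therefore

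$$\Phi(\bar a)-\Phi(a)\le-\frac\eta2\limsup_{n\to\infty}\int\dot{\underline u}_n^2\,ds.$$

The mirror argument gives $\Phi(a)\le\Phi(\bar a)$. Hence $\Phi(a)=\Phi(\bar a)$ and $\int\dot{\underline u}_n^2\,ds\to0$.

The total increase of $\underline u_n$ tends to $\bar a-a>0$, so the Cauchy–Schwarz inequality forces $t_n-r_n\to\infty$. The same inequality gives, for fixed $L$ and large $n$,

$$u(t_n)-\min_{[t_n-L,t_n]}u\le\Big(L\int\dot{\underline u}_n^2\,ds\Big)^{1/2}\to0.$$

Since $\bar a$ is the upper limit of $u$, it follows that $u(t_n+\cdot)\to\bar a$ locally uniformly on $(-\infty,0]$. The fact above gives $\bar a=k^*$. Then $\Phi(a)=\Phi(\bar a)=0$, so $a=k^*$ as well, a contradiction.

Thus $u$ converges, and the same fact identifies its limit as $k^*$. Finally, (9) and (10) give $\delta(t)\to0$. ∎
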